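# A Short Proof for Secret-Key Generation with Polar Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chou, Bloch, and Abbe showed that chained polar codes generate strongly secret keys from a memoryless source when Alice's observation is binary and the users share a seed of vanishing rate. For degraded sources, their algorithms achieve the secret-key capacity, with unlimited or with rate-limited one-way public communication. We give a short proof of these results for the same algorithms. The key and the transcript together are obtained from nearly uniform blocks by adding to each block a function of the later ones. One application of the chain rule, from the last block to the first, therefore proves secrecy and uniformity at once. The resulting bounds are linear in the number of blocks. We also cover the binary broadcast, three-terminal, and uniform Markov tree models of the same authors, in which the eavesdropper sees only the public messages.

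## I. Introduction

In the source model of secret-key generation [2], [3], users with correlated observations communicate in public to agree on a key that an eavesdropper cannot learn. Chou, Bloch, and Abbe [1] solved this problem for several binary sources with a single layer of source polarization [4]. Their two-terminal schemes operate on $k$ blocks of length $N$, and part of the key from each block encrypts part of the next block's message.

The algorithms are short, but their analysis uses thirteen lemmas. Ten of these establish uniformity and secrecy. They bound the leakage of one block, the dependence among keys, pads, and reused randomness, and the growth of the leakage from block to block.

We replace those ten lemmas with one inequality, Lemma 2, and one use of Fano's inequality. Instead of measuring the dependence between the key and the transcript, we show that the two together have almost full entropy. With $\delta_N=2^{-N^\beta}$ and $0<\beta<1/2$, we obtain the following for binary $X$ and a seed of vanishing rate.

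- **Unlimited communication** [1, Th. 2]. If $I(X;Y)>I(X;Z)$, the rate $I(X;Y)-I(X;Z)$ is achieved. The leakage is at most $kN\delta_N$, where [1] has a bound of order $kN^{3/2}\delta_N^{1/2}$.
- **Rate-limited communication** [1, Th. 4]. For binary $U$ with $U\to X\to YZ$ and $I(U;Y)>I(U;Z)$, the rate $I(U;Y)-I(U;Z)$ is achieved with communication rate $I(U;X)-I(U;Y)$. The leakage bound is of order $kN^{3/2}\delta_N^{1/2}$, instead of $k^2N^{3/2}\delta_N^{1/2}$.

Neither statement requires a degraded source. The multiterminal results [1, Ths. 5–7] follow in Section V. We do not revisit the other special cases or the biometric application in [1]. No lemma of [1] is assumed, and the basic polarization results that we cite are stated in the Appendix.

Related chaining constructions for wiretap channels appear in [5]–[7], and leakage recursions over blocks are used in [7], [8]. The scheme of [9] needs no seed but uses two polarization layers. Closest in spirit to our argument is the composition theorem for key streams [10, Sec. 2.4], by which errors in variational distance add over rounds. To use it here, one would pass from entropy to variational distance, idealize the rounds one at a time, and pass back to entropy. Lemma 2 needs none of these steps, and it accommodates the reused public randomness directly. Its backward conditioning resembles the analysis of block-source extractors [11]. The combined measure of secrecy and uniformity is the security index of [12]. Coupling a polar quantizer to its ideal version goes back to [13] and is used for reliability in [1].

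Section II fixes the notation. Sections III and IV treat unlimited and rate-limited communication, and Section V treats the multiterminal models.

## II. Secret-Key Generation and Notation

Alphabets are finite, logarithms are binary, and $H_b$ is the binary entropy function. Alice, Bob, and Eve observe the components $X\in\{0,1\}$, $Y$, and $Z$ of a memoryless source over $k$ blocks of length $N=2^n$. Subscripts index blocks and superscripts index positions. Alice and Bob share a *seed*, a uniform bit string independent of all other inputs.

For a key $K$ of $|K|$ bits and a public transcript $M$, let $\mathbf P_e$ be the probability that the users' keys are not all equal, and let
$$\mathbf L\triangleq I(K;MZ_{1:k}^{1:N}),\qquad \mathbf U\triangleq |K|-H(K).$$
Rates are lengths divided by $kN$. A key rate is *achieved* if it is the limiting rate of schemes for which $\mathbf P_e$, $\mathbf L$, $\mathbf U$, and the seed rate tend to zero.

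The *deficiency* of a binary vector $A$ given $E$ is
$$\Delta(A|E)\triangleq |A|-H(A|E).$$
It is nonnegative, it can only increase under further conditioning, and it obeys the chain rule $\Delta(AB|E)=\Delta(B|E)+\Delta(A|BE)$. In particular,
$$\Delta(A|BE)\le\Delta(T|E)\quad\text{if $A$ and $B$ are disjoint subvectors of $T$.}\tag{1}$$
Secrecy and uniformity are measured together by
$$\mathbf L+\mathbf U=\Delta(K|MZ_{1:k}^{1:N}).\tag{2}$$

Let $G_N\triangleq\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes n}$, fix $0<\beta<1/2$, and set $\delta_N\triangleq2^{-N^\beta}$. For a memoryless source $(U,S)$ with $U$ binary, put $V\triangleq U^{1:N}G_N$ and $h_j\triangleq H(V^j|V^{1:j-1}S^{1:N})$, and define
$$\mathcal H_{U|S}\triangleq\{j:h_j\ge\delta_N\},\qquad \mathcal V_{U|S}\triangleq\{j:h_j\ge1-\delta_N\}.$$
We omit $S$ when it is constant, and write $V[\mathcal A]$ for the subvector of $V$ indexed by $\mathcal A$. Since $\delta_N\le1/2$, we have $\mathcal V_{U|S}\subset\mathcal H_{U|S}$. By data processing,
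$$U\to S\to S'\quad\Longrightarrow\quad \mathcal H_{U|S}\subset\mathcal H_{U|S'}\ \text{ and }\ \mathcal V_{U|S}\subset\mathcal V_{U|S'}.\tag{3}$$

The *successive cancellation (SC) decoder* receives $V[\mathcal H_{U|S}]$ and $S^{1:N}$. It sets each remaining bit, in order, to its most likely value given $S^{1:N}$ and the earlier bits. The transform and these $N$ successive conditional probabilities can be computed in $O(N\log N)$ arithmetic operations [4]. As in [1], the index sets are regarded as precomputed.

## III. Model 1: Rate-Unlimited Public Communication

### A. Secret-key generation model

Alice may send Bob public messages of any length. If $X\to Y\to Z$, the secret-key capacity is $I(X;Y)-I(X;Z)$ [2], [3]. This Markov condition is used only in Corollary 1.

### B. Polar coding scheme

Write $\mathcal H\triangleq\mathcal H_{X|Y}$ and $\mathcal V\triangleq\mathcal V_{X|Z}$. Fix any $\mathcal A\subset\mathcal V\setminus\mathcal H$ with $|\mathcal A|=|\mathcal H\setminus\mathcal V|$, and let $\widetilde K_0$ be a seed of that length. The following are Algorithms 1 and 2 of [1].

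**Encoding.** For $i=1,\dots,k$, Alice computes $V_i\triangleq X_i^{1:N}G_N$ and sets
$$\begin{aligned}
K_i&\triangleq V_i[\mathcal V\setminus(\mathcal H\cup\mathcal A)], &\widetilde K_i&\triangleq V_i[\mathcal A],\\
F_i&\triangleq V_i[\mathcal H\cap\mathcal V], & F_i'&\triangleq V_i[\mathcal H\setminus\mathcal V].
\end{aligned}$$
She publishes $M_i\triangleq[F_i,\ F_i'\oplus\widetilde K_{i-1}]$. Her key is $K_{1:k}$.

**Decoding.** For $i=1,\dots,k$, Bob uses his copy of $\widetilde K_{i-1}$ to obtain $V_i[\mathcal H]$ from $M_i$. He runs the SC decoder with $Y_i^{1:N}$ and reads off his copies of $K_i$ and $\widetilde K_i$.

**Theorem 1.** *Let $X$ be binary with $I(X;Y)>I(X;Z)$, and let $0<\alpha<\beta<1/2$. For all large $N$ and every $k\ge1$, the scheme is well defined, has complexity $O(kN\log N)$, and satisfies*
$$\mathbf P_e\le kN\delta_N,\qquad \mathbf L+\mathbf U\le kN\delta_N.$$
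*With $k=N\lceil2^{N^\alpha}\rceil$, it achieves the key rate $I(X;Y)-I(X;Z)$ with seed rate $o(2^{-N^\alpha})$.*

**Corollary 1.** *If moreover $X\to Y\to Z$, this rate is the capacity. It is also achieved with $k=1$, $\mathcal A=\emptyset$, and a seed of $o(N)$ bits.*

### C. Analysis of the scheme: proof of Theorem 1

*1) Preliminary results.* The first lemma collects the properties of a single block.

**Lemma 1.** *Let $(U,S)$ be a memoryless source with $U$ binary.*

*(a) Both $|\mathcal H_{U|S}|/N$ and $|\mathcal V_{U|S}|/N$ tend to $H(U|S)$.*

*(b) The SC decoder errs with probability at most $N\delta_N$.*

*(c) $\Delta(V[\mathcal V_{U|S}]\,|\,S^{1:N})\le N\delta_N$.*

*Proof.* Part (a) is proved in the Appendix. For (b), the first wrong decision is a wrong guess of some $V^j$, $j\notin\mathcal H_{U|S}$, from $S^{1:N}$ and the true $V^{1:j-1}$. Such a guess fails with probability at most $h_j<\delta_N$, because $\min(t,1-t)\le H_b(t)$. For (c), the chain rule and further conditioning bound the deficiency by $\sum_{j\in\mathcal V_{U|S}}(1-h_j)$. ∎

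The second lemma accounts for all the dependence created by chaining.

**Lemma 2.** *Let $B_0,\dots,B_k$ be conditionally independent given $R$. For each $i$, let the binary vector $W_i$ and the random variable $E_i$ be functions of $B_i$, and let*
$$T_i=W_i\oplus f_i(B_{i+1:k})$$
*for some function $f_i$ with values in $\{0,1\}^{|W_i|}$, where $f_k$ is constant. Then*
$$\Delta(T_{0:k}|RE_{0:k})\le\sum_{i=0}^k\Delta(W_i|RE_i).$$

*Proof.* By the chain rule, the left side is $\sum_i\Delta(T_i|T_{i+1:k}RE_{0:k})$. Each term satisfies
$$\begin{aligned}
\Delta(T_i|T_{i+1:k}RE_{0:k})
&\overset{(a)}\le\Delta(T_i|B_{i+1:k}RE_{0:k})\\
&\overset{(b)}=\Delta(W_i|B_{i+1:k}RE_{0:k})\overset{(c)}=\Delta(W_i|RE_i).
\end{aligned}$$
Here (a) holds because $T_{i+1:k}$ is a function of $B_{i+1:k}$, (b) because a known shift preserves entropy, and (c) by conditional independence. ∎

*2) Existence of $\mathcal A$ and key rate.* By Lemma 1(a),
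$$|\mathcal V\setminus\mathcal H|-|\mathcal H\setminus\mathcal V|=|\mathcal V|-|\mathcal H|=N\big(I(X;Y)-I(X;Z)\big)+o(N).$$
This is positive for large $N$, so $\mathcal A$ exists, and it is then the length of each $K_i$.

*3) Reliability.* Call block $i$ *bad* if the SC decoder errs when given the true $V_i[\mathcal H]$ and $Y_i^{1:N}$. If no block is bad, Bob recovers $V_1,\dots,V_k$ in turn, since each block supplies the pad for the next. Lemma 1(b) and the union bound give $\mathbf P_e\le kN\delta_N$.

*4) Strong secrecy and key uniformity.* We assign each ciphertext to the block that supplied its *pad*. With $F'_{k+1}\triangleq0$, put
$$T_0\triangleq\widetilde K_0\oplus F_1',\qquad T_i\triangleq[K_i,\ F_i,\ \widetilde K_i\oplus F'_{i+1}]\quad(1\le i\le k).\tag{4}$$
Up to the order of its bits, $T_{0:k}$ is $[K_{1:k},M_{1:k},\widetilde K_k]$.

Apply Lemma 2 with $R$ and $E_0$ constant, $B_0=W_0=\widetilde K_0$, and, for $i\ge1$,
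$$B_i=(V_i,Z_i^{1:N}),\qquad W_i=[K_i,F_i,\widetilde K_i],\qquad E_i=Z_i^{1:N}.\tag{5}$$
The seed has deficiency zero, and $W_i$ is a reordering of $V_i[\mathcal V]$. By (2), (1), Lemma 2, and Lemma 1(c),
$$\mathbf L+\mathbf U\le\Delta(T_{0:k}|Z_{1:k}^{1:N})\le\sum_{i=1}^k\Delta(V_i[\mathcal V]\,|\,Z_i^{1:N})\le kN\delta_N.$$

*5) Seed rate and complexity.* The seed has at most $N$ bits, so its rate is at most $1/k$. For the stated $k$, we have $1/k=o(2^{-N^\alpha})$, and $kN\delta_N\to0$ because $\alpha<\beta$. Each block requires one transform and one SC pass. ∎

*Proof of Corollary 1.* When $k=1$, the pad $\widetilde K_1$ is never used, so steps 3 and 4 hold with $\mathcal A=\emptyset$. By (3), $\mathcal H\subset\mathcal H_{X|Z}$. The seed length is therefore $|\mathcal H\setminus\mathcal V|\le|\mathcal H_{X|Z}|-|\mathcal V_{X|Z}|=o(N)$, and the key length is $|\mathcal V|-|\mathcal H|+o(N)$. ∎

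## IV. Model 2: Rate-Limited Public Communication

### A. Secret-key generation model

Communication is now one-way, and its limiting rate may not exceed $R_p$. Define
$$C(R_p)\triangleq\max\big(I(U;Y)-I(U;Z)\big),$$
where the maximum is over binary $U$ with $U\to X\to YZ$ and $I(U;X)-I(U;Y)\le R_p$. If $X\to Y\to Z$, this is the one-way secret-key capacity [14], [15].

### B. Polar coding scheme

Fix a test channel $p_{U|X}$. Let $p$ denote the law of $V=U^{1:N}G_N$ jointly with a source block. Write
$$\mathcal H\triangleq\mathcal H_{U|Y},\qquad\mathcal V\triangleq\mathcal V_{U|Z},\qquad\mathcal R\triangleq\mathcal V_{U|X}.$$
By (3), $\mathcal R\subset\mathcal V\cap\mathcal H$ and $\mathcal H\subset\mathcal H_U$. Choose $\mathcal A$ and $\widetilde K_0$ as in Section III-B. The following are Algorithms 3 and 4 of [1].

**Encoding.** Alice publishes one uniform string $R$ of $|\mathcal R|$ bits, independent of the source and the seed. In every block $i$, she sets $\widetilde V_i[\mathcal R]\triangleq R$. Using fresh local randomness, she draws the other bits $\widetilde V_i^j$ in order, from
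$$\begin{cases}
p_{V^j|V^{1:j-1}X^{1:N}}(\,\cdot\,|\widetilde V_i^{1:j-1},X_i^{1:N})&\text{if }j\in\mathcal H_U\setminus\mathcal R,\\
p_{V^j|V^{1:j-1}}(\,\cdot\,|\widetilde V_i^{1:j-1})&\text{if }j\notin\mathcal H_U.
\end{cases}$$
Conditional laws given null events are defined arbitrarily. She then proceeds as in Model 1 with $\widetilde V_i$ in place of $V_i$, except that $F_i\triangleq\widetilde V_i[(\mathcal H\cap\mathcal V)\setminus\mathcal R]$.

**Decoding.** Bob proceeds as in Model 1, filling the positions in $\mathcal R$ with $R$.

**Theorem 2.** *Let $X$ and $U$ be binary with $U\to X\to YZ$ and $I(U;Y)>I(U;Z)$. Let $0<\alpha<\beta<1/2$ and $\epsilon_N\triangleq\sqrt{N\delta_N}$. For all large $N$ and every $k\ge1$, the scheme is well defined, has complexity $O(kN\log N)$, and satisfies*
$$\mathbf P_e\le k(N\delta_N+\epsilon_N),\qquad\mathbf L+\mathbf U\le k\big(N\delta_N+N\epsilon_N+H_b(\epsilon_N)\big).$$
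*With $k=N\lceil2^{N^\alpha}\rceil$, it achieves the key rate $I(U;Y)-I(U;Z)$, with limiting communication rate $I(U;X)-I(U;Y)$ and seed rate $o(2^{-N^\alpha})$. In particular, it achieves $C(R_p)$ whenever $C(R_p)>0$.*

As in [1], the constraint concerns the limiting rate. If $R_p>0$, it can be met at finite length by leaving a vanishing fraction of the source samples unused.

### C. Analysis of the scheme: proof of Theorem 2

*1) Preliminary result.* We need to compare the quantizer with its ideal version in one block only. The divergence computation below is that of [1, Lemma 6].

**Lemma 3.** *For each $i$, the vector $\widetilde V_i$ can be coupled with a vector $V$ such that $(V,X_i^{1:N},Y_i^{1:N},Z_i^{1:N})$ has law $p$ and $\mathbb P[V\ne\widetilde V_i]\le\epsilon_N$.*

*Proof.* Let $\widetilde p$ be the joint law of $\widetilde V_i$ and its source block. Under both $p$ and $\widetilde p$, the vector depends on the source block only through Alice's observation. Under $\widetilde p$, each bit in $\mathcal R$ is a fair coin independent of the source and the earlier bits. The chain rule for divergence gives
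$$\mathbb D(p\|\widetilde p)=\sum_{j\in\mathcal R}\big(1-H(V^j|V^{1:j-1}X^{1:N})\big)+\sum_{j\notin\mathcal H_U}I(V^j;X^{1:N}|V^{1:j-1}).$$
There are at most $N$ terms, each at most $\delta_N$. By Pinsker's inequality, $\frac12\|p-\widetilde p\|_1\le\epsilon_N$. The two laws have the same source marginal, so a maximal coupling conditional on the source block proves the claim. ∎

*2) Existence of $\mathcal A$ and rates.* As in Model 1, $\mathcal A$ exists for large $N$, and
$$|K_i|=|\mathcal V|-|\mathcal H|=N\big(I(U;Y)-I(U;Z)\big)+o(N).$$
The transcript $[R,M_{1:k}]$ has $|\mathcal R|+k(|\mathcal H|-|\mathcal R|)$ bits. By Lemma 1(a), as $N,k\to\infty$ its rate tends to $H(U|Y)-H(U|X)=I(U;X)-I(U;Y)$.

*3) Reliability.* By Lemmas 3 and 1(b), each block is bad with probability at most $\epsilon_N+N\delta_N$. The union bound applies as before.

*4) Strong secrecy and key uniformity.* Use (4) and (5) again, with $\widetilde V_i$ in place of $V_i$. Given the public string $R$, the blocks $B_0,\dots,B_k$ are independent. For $i\ge1$, the vectors $W_i$ and $R$ together make up $\widetilde V_i[\mathcal V]$. By (2), (1), Lemma 2, and (1) again,
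$$\mathbf L+\mathbf U\le\Delta(T_{0:k}|RZ_{1:k}^{1:N})\le\sum_{i=1}^k\Delta(W_i|RZ_i^{1:N})\le\sum_{i=1}^k\Delta(\widetilde V_i[\mathcal V]\,|\,Z_i^{1:N}).$$
Bound each term using the coupling of Lemma 3 and the inequality $H(A|E)\le H(A'|E)+H(A|A')$:
$$\begin{aligned}
\Delta(\widetilde V_i[\mathcal V]\,|\,Z_i^{1:N})
&\le\Delta(V[\mathcal V]\,|\,Z_i^{1:N})+H\big(V[\mathcal V]\,\big|\,\widetilde V_i[\mathcal V]\big)\\
&\le N\delta_N+N\epsilon_N+H_b(\epsilon_N).
\end{aligned}$$
The last line follows from Lemma 1(c) and Fano's inequality, once $\epsilon_N\le1/2$.

*5) Seed rate and complexity.* The seed rate is again at most $1/k$. Both bounds of the theorem vanish for the stated $k$, since $\alpha<\beta$ and $H_b(t)\le2\sqrt t$. Quantization takes two SC passes per block, one with $X_i^{1:N}$ and one without. ∎

## V. Models 3 and 4: Multiterminal Sources

In this section, a fixed number $m$ of terminals observe binary variables $X_1,\dots,X_m$. Communication is unlimited, and Eve sees only the transcript. Crossover probabilities are taken to be at most $1/2$, which the terminals can arrange by complementing their observations.

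### A. Three terminals with an arbitrary binary source

**Theorem 3** ([1, Th. 6])**.** *For $m=3$, a chain of $k=N$ polar blocks achieves the rate $\max_s\min_{t\ne s}I(X_s;X_t)$, with vanishing seed rate and complexity $O(kN\log N)$.*

*Proof.* Let Terminal 2 attain the maximum, and let $V_i$ be the transform of its $i$th block. Put $\mathcal V\triangleq\mathcal V_{X_2}$ and $\mathcal H_t\triangleq\mathcal H_{X_2|X_t}$. Label the other terminals so that $|\mathcal V\cap\mathcal H_1|\ge|\mathcal V\cap\mathcal H_3|$.

Let $\mathcal A\triangleq(\mathcal V\cap\mathcal H_3)\setminus\mathcal H_1$, and choose $\mathcal B\subset(\mathcal V\cap\mathcal H_1)\setminus\mathcal H_3$ of the same size. Define
$$\mathcal C\triangleq(\mathcal V\cap\mathcal H_1)\setminus\mathcal B,\quad\mathcal D\triangleq\mathcal V\setminus(\mathcal H_1\cup\mathcal H_3),\quad\mathcal S\triangleq(\mathcal H_1\cup\mathcal H_3)\setminus\mathcal V.$$
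The sets $\mathcal A,\mathcal B,\mathcal C,\mathcal D$ partition $\mathcal V$. The scheme of [1] uses independent seeds $\widetilde K_i$ of length $|\mathcal S|$. It publishes $V_i[\mathcal C]$ and $V_i[\mathcal S]\oplus\widetilde K_i$ for every $i$, together with
$$V_1[\mathcal B],\qquad V_i[\mathcal A]\oplus V_{i+1}[\mathcal B]\ \ (i<k),\qquad V_k[\mathcal A].$$
The key consists of $V_i[\mathcal D]$ for all $i$ and $V_i[\mathcal B]$ for $i\ge2$.

Since $\mathcal H_1\subset\mathcal B\cup\mathcal C\cup\mathcal S$ and $\mathcal H_3\subset\mathcal A\cup\mathcal C\cup\mathcal S$, Terminal 1 can decode the blocks forward and Terminal 3 backward. Hence $\mathbf P_e\le2kN\delta_N$.

Apply Lemma 2 with block $0$ empty, $R$ and all $E_i$ constant, $B_i=(V_i,\widetilde K_i)$, and $W_i=[V_i[\mathcal V],\,V_i[\mathcal S]\oplus\widetilde K_i]$. The second part of $W_i$ is uniform and independent of the first, so $\Delta(W_i)\le N\delta_N$. For $i<k$, form $T_i$ by adding $V_{i+1}[\mathcal B]$ to the $\mathcal A$ part of $W_i$, and let $T_k=W_k$. Then $T_{1:k}$ is a reordering of the key and the transcript, so $\mathbf L+\mathbf U\le kN\delta_N$.

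Finally, $\mathcal S\subset\mathcal H_{X_2}\setminus\mathcal V_{X_2}$ has size $o(N)$. Thus the seed rate vanishes and $|\mathcal V\setminus\mathcal H_t|=NI(X_2;X_t)+o(N)$ for $t=1,3$. Every block after the first contributes $|\mathcal V\setminus\mathcal H_1|=\min_t|\mathcal V\setminus\mathcal H_t|$ key bits. ∎

### B. Broadcast and Markov tree models

These two models involve no chaining. For completeness, we give the arguments of [1] in condensed form. The rates below are the respective capacities [12].

**Theorem 4** ([1, Ths. 5 and 7])**.** *A single polar block, with complexity $O(N\log N)$, achieves the following rates.*

*(a) If each $X_t$, $t\ge2$, is the output of a binary symmetric channel with input $X_1$, it achieves $\min_{t\ge2}I(X_1;X_t)$ with a seed of $o(N)$ bits.*

*(b) If the $X_t$ are uniform and form a Markov tree with binary symmetric edges, it achieves the minimum of $I(X_s;X_t)$ over the edges, with no seed and $\mathbf L=\mathbf U=0$.*

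*Proof.* A binary symmetric channel is a degraded version of every less noisy one. By (3), the set $\mathcal H$ of the noisier channel therefore contains that of the less noisy channel.

(a) Use the one-block scheme of Corollary 1 with $X=X_1$, $Y$ the noisiest $X_t$, and $Z$ constant. By the inclusion above, every terminal receives the bits its own SC decoder needs, so $\mathbf P_e\le mN\delta_N$.

(b) Root the tree at an endpoint $r$ of the noisiest edge, and let $\mathcal H$ be the set of that edge. Let $V_t$ be the transform of Terminal $t$'s block. Each vertex $t$ with children publishes $V_t[\mathcal H_t]$, where $\mathcal H_t\subset\mathcal H$ is the set of its noisiest edge to a child. Every terminal decodes along its path to the root, and a union bound over the edges gives $\mathbf P_e\le mN\delta_N$.

The key is $V_r[\mathcal H^c]$, which has the stated rate by Lemma 1(a). The vector $V_r$ is uniform and independent of the edge noises, and each $V_t\oplus V_r$ is a function of those noises. The transcript is thus a function of $V_r[\mathcal H]$ and the noises, so it is independent of the uniform key. ∎

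## VI. Conclusion

The chained schemes of [1] can be analyzed without following Eve's knowledge from block to block. Once each ciphertext is grouped with the block that supplied its pad, the deficiency of the key and transcript is at most the sum of the single-block deficiencies. Rate-limited communication adds only a coupling and Fano's inequality, both within one block.

## Appendix: Proof of Lemma 1(a)

The statement is known [1], [13], [16]. We derive it from the three standard results below, following the method of [17] but working with entropy in place of total variation.

Start from the pair $(A,Q)=(U,S)$. At each step, take an independent copy $(A',Q')$ and toss a fair coin. Replace the pair by $(A\oplus A',\,QQ')$ on the outcome "$-$", and by $(A',\,(A\oplus A')QQ')$ on the outcome "$+$". Let $H_n$ be the value of $H(A|Q)$ after $n$ steps.

- **(P1)** [4, Sec. II]. The variable $H_n$ is distributed as $h_J$, with $J$ uniform on $\{1,\dots,N\}$. It converges almost surely to a $\{0,1\}$-valued limit of mean $H(U|S)$. (The bit reversal used in [4] only permutes the i.i.d. inputs.)
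- **(P2)** [4, Th. 2 and Prop. 2]. We have $\limsup|\mathcal H_{U|S}|/N\le H(U|S)$.
- **(P3)** [18], in the form of [19, Lemma 1]. Suppose that $D_n\in[0,1]$ converges almost surely to $D_\infty\in\{0,1\}$. Suppose also that $D_{n+1}\le2D_n^2$ on one outcome of the coin and $D_{n+1}\le2D_n$ on the other. Then $\mathbb P[D_n\le\delta_N]\to\mathbb P[D_\infty=0]$.

We check that $D_n\triangleq1-H_n$ satisfies (P3). Let $D^-$ and $D^+$ be the two successors of a value $D=1-H(A|Q)$. The chain rule gives $D^-+D^+=2D$, so $D^+\le2D$.

For $D^-$, let $b\triangleq\mathbb E[(-1)^A|Q]$. Then $D=\mathbb E[\phi(b)]$, where
$$\phi(b)\triangleq1-H_b\Big(\frac{1+b}2\Big)=\frac1{\ln2}\sum_{\ell\ge1}\frac{b^{2\ell}}{2\ell(2\ell-1)}.$$
The series and $\phi(1)=1$ show that $b^2/(2\ln2)\le\phi(b)\le b^2$. The bias of $A\oplus A'$ given $QQ'$ is $bb'$, where $b'$ is an independent copy of $b$. Hence
$$D^-=\mathbb E[\phi(bb')]\le\big(\mathbb E[b^2]\big)^2\le(2\ln2)^2D^2\le2D^2.$$
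By (P1) and (P3), $|\mathcal V_{U|S}|/N=\mathbb P[D_n\le\delta_N]\to H(U|S)$. Since $\mathcal V_{U|S}\subset\mathcal H_{U|S}$, (P2) gives the same limit for $|\mathcal H_{U|S}|/N$. ∎
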